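\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newcommand{\Est}{\mathsf{Est}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{One Channel Code and One Hash for Degraded Secure ISAC with Transmitter Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welling, G\"unl\"u, and Yener determined the strong secrecy-distortion region of a physically-degraded integrated sensing and communication (ISAC) channel with action-dependent states. The channel is finite and memoryless with perfect output feedback, and part of a uniform message must be kept secret. This work gives a short proof of that characterization. The secure message is one-time padded and sent with an ordinary channel code, and the next pad is a hash of the codeword index and the feedback. The blocks are then exactly independent, so one use of the chain rule bounds the total leakage. No wiretap code, auxiliary random variable, or Fourier-Motzkin elimination is needed. The regions for reversely-physically-degraded channels, and for full secrecy under either order of degradation, follow from the same proof. One clause of the original theorem needs correction: of its three cardinality bounds, we prove the first and refute the other two.
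\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), the waveform that probes a target also carries data, and the target may try to read that data. The reflections used for sensing also offer a defense, since they act as feedback from which a secret key can be drawn.

Keys drawn from output feedback go back to \cite{AC}. The work in \cite{GBSY} brings them to the ISAC model of \cite{AKWC}, and \cite{WGY} adds transmitter actions that influence the channel states. The main result of the last paper, \cite[Theorem~1]{WGY}, is the secrecy-distortion region of a physically-degraded channel when part of the message must be kept strongly secret.

The proofs in \cite{GBSY,WGY} split the secure message into a wiretap-coded part and a padded part. In \cite{WGY}, five random bin indices are assigned in a dual source coding problem. The resulting protocol is transferred to the channel in variational distance by the method of \cite{OSRB}, its rates are found by Fourier-Motzkin elimination, and its shared randomness is removed. A further argument controls the leakage across blocks. Related proofs also use two secrecy mechanisms. In \cite{BPS}, the rate of \cite{AC} is recovered from two coding strategies and a conversion from weak to strong secrecy. The recent scheme in \cite{GB} combines wiretap coding and one-time pads in three rate regimes.

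In this paper, we prove the region with one mechanism. We pad the \emph{whole} secure message, and we hash the codeword index \emph{together with} the feedback to obtain the next pad. This has two effects. First, a single key collects both the wiretap rate and the feedback key rate, for every reliable constant-composition code of the right rate and type. Second, a padded uniform message is uniform whatever the key is. The blocks are therefore exactly independent and identically distributed (i.i.d.), and no distribution has to be approximated. The converse keeps the entropy decomposition of \cite{GBSY,WGY} but needs no auxiliary variable.

The ingredients are known. The closest scheme that we know of is in \cite{SWB}, for quantum direct communication. It avoids wiretap codes by padding each message and hashing the codeword into a later key, an approach that it traces to earlier work including \cite{TBY}. It does not hash output feedback or characterize a capacity. Hashing on top of an ordinary channel code appears in \cite{HM,TV}, and our hashing estimate is the standard one of \cite{BBCM,Hayashi}, whose proof we include. Our contribution is the combination above and the resulting short proof of the exact region.

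Section~\ref{sec:def} sets up the model. Section~\ref{sec:ps} proves the regions under partial secrecy, and Section~\ref{sec:fs} treats full secrecy. Section~\ref{sec:card} shows by example that the cardinality clause of \cite[Theorem~1]{WGY} is false as printed, and gives a valid replacement.

\section{Problem Definition}\label{sec:def}
We use the model of \cite{WGY}. All alphabets are finite, logarithms are binary, rates are nonnegative, and $H_b$ is the binary entropy function. In each channel use, the transmitter picks an action $A$ and an input $X$. States and outputs are then drawn according to $P_{S_1S_2|A}P_{Y_1Y_2|S_1S_2X}$, independently of the past. We abbreviate
\begin{align*}
U=(A,X),\quad B=(Y_1,S_1),\quad Z=(Y_2,S_2).
\end{align*}
The legitimate receiver sees $B$ and the eavesdropper sees $Z$. We write $W$ for the memoryless channel from $U$ to $(B,Z)$, and also for its marginals and conditionals.

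The message $M=(M_1,M_2)$ is uniform on $\mathcal M=\mathcal M_1\times\mathcal M_2$. The action and channel encoders compute $U_i$ from $M$, the feedback $(Y_1^{i-1},Y_2^{i-1})$, and the transmitter's private randomness $\Omega$, which is independent of $M$. The decoder computes $\widehat M$ from $B^n$. The transmitter computes state estimates $\widehat S_1^n,\widehat S_2^n$ from $(U^n,Y_1^n,Y_2^n)$, which are judged by bounded distortion measures $d_1,d_2$.

\begin{definition}\label{def:ach}
A tuple $(R_1,R_2,D_1,D_2)$ is \emph{achievable} if for every $\delta>0$ some code, of some length $n$, satisfies for $j=1,2$
\begin{align}
&\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,\nonumber\\
&I(M_2;Z^n)\le\delta,\label{eq:sec}\\
&\tfrac1n\textstyle\sum_{i=1}^n\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\le D_j+\delta.\nonumber
\end{align}
The closure of the set of these tuples is $\mathcal R_{\mathrm{PS,Act}}$.\hfill$\lozenge$
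\end{definition}

\begin{definition}
The channel is \emph{physically-degraded} if $W=P_{S_1|A}P_{Y_1|S_1X}P_{Z|B}$, so that $U-B-Z$ is a Markov chain. It is \emph{reversely-physically-degraded} if $W=P_{S_2|A}P_{Y_2|S_2X}P_{B|Z}$, so that $U-Z-B$ is a Markov chain.\hfill$\lozenge$
\end{definition}

Besides elementary inequalities, we use two textbook facts. Neither concerns secrecy or feedback.

\emph{Channel coding theorem} \cite[Theorem~10.2]{CK}: Let $P_n$ be types of length-$n$ sequences with $P_n\to P$. Let $N_n$ be positive integers with $\limsup\frac1n\log N_n<I(U;B)$, where $U\sim P$. Then there are codes with $N_n$ codewords, all of type $P_n$, whose error probability on the channel from $U$ to $B$ tends to zero.

\emph{Hoeffding's inequality} \cite{Hoeffding}: A sum of $n$ independent variables with values in $[-c,c]$ exceeds its mean by $nt>0$ with probability at most $\exp(-nt^2/(2c^2))$.

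\section{Degraded ISAC Channels Under Partial Secrecy}\label{sec:ps}
The following is \cite[Theorem~1]{WGY}, with its cardinality clause replaced by the last sentence; see Section~\ref{sec:card}.

\begin{theorem}\label{thm:pd}
{\normalfont(Physically-degraded):} If the channel is physically-degraded, then $\mathcal R_{\mathrm{PS,Act}}$ consists of the tuples that satisfy
\begin{align}
R_1&\le I(V;Y_1,S_1),\label{eq:r1}\\
R_2&\le\min\{R_2',\,I(V;Y_1,S_1)-R_1\},\label{eq:r2}\\
D_j&\ge\mathbb E[d_j(S_j,\Est_j(U,Y_1,Y_2))],\quad j=1,2\label{eq:d}
\end{align}
for some $P_{VAX}$, where $V-(A,X)-(B,Z)$ is a Markov chain,
\begin{align*}
R_2'=H(Y_1,S_1|Y_2,S_2)-H(S_1|Y_1,Y_2,S_2,V),
\end{align*}
and the estimators are the deterministic per-letter rules
\begin{align}
\Est_j(u,y_1,y_2)=\mathop{\mathrm{argmin}}_{\hat s}\sum_{s_j}W(s_j|u,y_1,y_2)\,d_j(s_j,\hat s).\label{eq:est}
\end{align}
It suffices to take $V=(A,X)$, so that $|\mathcal V|\le|\mathcal X||\mathcal A|$.
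\end{theorem}

\begin{IEEEproof}
For $U\sim P$, let $\Delta_j(P)$ be the right side of \eqref{eq:d}, which is linear in $P$, and put
\begin{align*}
C(P)=I(U;B),\quad G(P)=H(B|Z)-H(S_1|Y_1,Z,U).
\end{align*}
The chain $V-U-(B,Z)$ gives $I(V;B)\le I(U;B)$ and $H(S_1|Y_1,Z,V)\ge H(S_1|Y_1,Z,U)$. Hence $V=U$ is optimal, and the claimed region is the union over $P$ of
\begin{align}
R_1+R_2\le C(P),\quad R_2\le G(P),\quad D_j\ge\Delta_j(P).\label{eq:region}
\end{align}
This union is closed, since the bounds are continuous on the compact set of input distributions.

\textbf{Achievability:} Fix $P$ and a tuple satisfying \eqref{eq:region}, and write $C=C(P)$ and $G=G(P)$. Degradedness gives $C=I(U;B,Z)$, and therefore
\begin{align}
C-G=H(Z)-H(Y_1,Z|U).\label{eq:id}
\end{align}

\emph{Code}: Take types $P_n\to P$ supported within the support of $P$. If $C=0$, both rates are zero, and it suffices to send one sequence of type $P_n$ and apply \eqref{eq:est}. Otherwise, fix $0<\epsilon<C$ and set
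\begin{align*}
k=\lceil2^{n(R_2-4\epsilon)}\rceil,\qquad \ell=\lceil2^{n(C-\epsilon)}/k\rceil.
\end{align*}
Since $R_2\le C$, we have $\frac1n\log(\ell k)\to C-\epsilon$. Take any codes of type $P_n$ with $\ell k$ codewords and vanishing error probability, and index the codewords by $[1:\ell]\times\mathbb Z_k$.

\emph{Key}: Consider one block in which a uniform index $J$ is sent. Write $\bY=Y_1^n$, $\bZ=Z^n$, and $T=(J,\bY)$, and let $p$ be the distribution of $(T,\bZ)$. We claim that there are functions $f=f_n$ with values in $\mathbb Z_k$ such that
\begin{align}
\eta_n\triangleq\log k-H(f(T)|\bZ)\to0.\label{eq:key}
\end{align}
This is trivial if $k=1$, so assume $k>1$. Then $k\le2\cdot2^{n(G-4\epsilon)}$. For any $f$,
\begin{align*}
\eta_n=\sum_{t,\mathbf z}p(t,\mathbf z)\log\Big(k\sum_{t':f(t')=f(t)}p(t'|\mathbf z)\Big).
\end{align*}
If $f$ is a uniformly random function, each $t'\ne t$ enters the inner sum with probability $1/k$. By Jensen's inequality, some fixed $f$ thus satisfies
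\begin{align}
\eta_n\le\mathbb E\log\big(1+k\,p(T|\bZ)\big).\label{eq:hash}
\end{align}
Let $Q$ be the distribution of $Z$ when $U\sim P$. We have
\begin{align*}
p(T|\bZ)=\frac1{\ell k}\cdot\Bigg[\prod_{i=1}^n\frac{W(Y_{1,i},Z_i|U_i)}{Q(Z_i)}\Bigg]\cdot\frac{Q^n(\bZ)}{p(\bZ)}.
\end{align*}
Given $J$, the logarithms of the $n$ factors in brackets are independent and bounded uniformly in $n$. The average of their means depends only on $P_n$, and it tends to $C-G$ by \eqref{eq:id}. By Hoeffding's inequality, the product exceeds $2^{n(C-G+\epsilon)}$ with exponentially small probability. The last ratio has mean at most one, so it exceeds $2^{n\epsilon}$ with probability at most $2^{-n\epsilon}$. Outside these two events,
\begin{align}
k\,p(T|\bZ)&\le2\cdot2^{n[(G-4\epsilon)-(C-\epsilon)+(C-G+\epsilon)+\epsilon]}\nonumber\\
&=2^{1-n\epsilon}.\label{eq:small}
\end{align}
On these events, the logarithm in \eqref{eq:hash} is at most $\log(1+k)=O(n)$. This proves \eqref{eq:key}.

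\emph{Encoding}: We use blocks $b=0,\dots,L$, marked by superscripts. The messages are
\begin{align*}
M_1=(J^0,M_1^1,\dots,M_1^L),\qquad M_2=(M_2^1,\dots,M_2^L)
\end{align*}
with $J^0\in[1:\ell]\times\mathbb Z_k$, $M_1^b\in[1:\ell]$, and $M_2^b\in\mathbb Z_k$. Block $b$ carries the codeword with index $J^b$, where for $b\ge1$
\begin{align}
J^b=\big(M_1^b,\;M_2^b+f(J^{b-1},\bY^{b-1})\bmod k\big).\label{eq:enc}
\end{align}
The feedback supplies $\bY^{b-1}$ to both encoders in time.

Let $\Theta^b=(J^b,\bY^b,\bZ^b)$. The pair $(M_1^b,M_2^b)$ is uniform and independent of the earlier blocks. Hence so is its translate $J^b$, and \emph{$\Theta^0,\dots,\Theta^L$ are i.i.d.\ with distribution $p$}.

\emph{Reliability}: If the receiver decodes every $J^b$, it can invert \eqref{eq:enc}, because it knows every $\bY^b$. The error probability is thus at most $L+1$ times that of the channel code.

\emph{Secrecy}: We apply the chain rule backward in time:
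\begin{align*}
H(M_2|\bZ^{0:L})&=\sum_{b=1}^LH(M_2^b|M_2^{b+1:L},\bZ^{0:L})\\
&\overset{(a)}{\ge}\sum_{b=1}^LH\big(f(J^{b-1},\bY^{b-1})\big|\bZ^{0:b-1},\Theta^{b:L}\big)\\
&\overset{(b)}{=}L(\log k-\eta_n).
\end{align*}
In $(a)$, we condition further on $\Theta^{b:L}$. By \eqref{eq:enc}, this determines $M_2^{b+1:L}$ and makes $M_2^b$ and its pad functions of each other. Step $(b)$ holds because the blocks are i.i.d. Thus $I(M_2;\bZ^{0:L})\le L\eta_n$.

\emph{Rates and distortions}: Every codeword has type $P_n$, so the estimators \eqref{eq:est} have distortions $\Delta_j(P_n)\to\Delta_j(P)$. The two rates are at least $\frac L{L+1}(R_1-\epsilon-\frac1n)$ and $\frac L{L+1}(R_2-4\epsilon)$. Taking $\epsilon$ small, $L$ large, and then $n$ large satisfies Definition~\ref{def:ach}.

\textbf{Converse:} Take a code that satisfies Definition~\ref{def:ach} with $\delta\le1/2$, and let $U\sim P=\frac1n\sum_iP_{U_i}$. Put $F=(M,\Omega,Y_1^n,Y_2^n)$. Given $(M,\Omega)$, the states and outputs have distribution $\prod_iW(b_i,z_i|u_i)$, where $u_i$ is a function of the earlier outputs $y_1^{i-1},y_2^{i-1}$ alone. Consequently, given $F$, the states have the product distribution
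\begin{align}
\prod_{i=1}^nW(s_{1,i},s_{2,i}|U_i,Y_{1,i},Y_{2,i}).\label{eq:post}
\end{align}

\emph{Bound on $D_j$}: The estimates are functions of $F$. By \eqref{eq:post}, the rule \eqref{eq:est} is optimal at each time, as in \cite{AKWC}. Hence $D_j+\delta\ge\Delta_j(P)$.

\emph{Bound on $R_1+R_2$}: Fano's inequality, memorylessness, and concavity give
\begin{align*}
&(1-\delta)\log|\mathcal M|-H_b(\delta)\le I(M;B^n)\\
&\qquad\le\sum_{i=1}^n\big[H(B_i)-H(B_i|U_i)\big]\le nC(P).
\end{align*}

\emph{Bound on $R_2$}: Fano's inequality and \eqref{eq:sec} give
\begin{align*}
&(1-\delta)\log|\mathcal M_2|-H_b(\delta)-\delta\le I(M_2;B^n|Z^n)\\
&\qquad\le H(B^n|Z^n)-H(S_1^n|F,S_2^n)\le nG(P).
\end{align*}
In the last step, $H(B^n|Z^n)\le nH(B|Z)$ by subadditivity and concavity, and $H(S_1^n|F,S_2^n)=nH(S_1|Y_1,Z,U)$ by \eqref{eq:post}.

Divide by $n$ and let $\delta\to0$ along a sequence on which $P$ converges. The limit satisfies \eqref{eq:region}.
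\end{IEEEproof}

\begin{remark}
By \eqref{eq:id}, $G=[I(U;B)-I(U;Z)]+H(Y_1|U,Z)$. The first term is the eavesdropper's uncertainty about the index, and the second is its further uncertainty about the feedback. They are obtained by separate mechanisms in \cite{WGY}. Hashing $T$ collects both at once.
\end{remark}

The same code yields the region of \cite[Theorem~2]{WGY}.

\begin{theorem}\label{thm:rpd}
{\normalfont(Reversely-physically-degraded):} If the channel is reversely-physically-degraded, then $\mathcal R_{\mathrm{PS,Act}}$ is the union over $P$ of \eqref{eq:region}, and $G(P)=H(Y_1|Y_2,S_2)$.
\end{theorem}

\begin{IEEEproof}
The chain $U-Z-B$ gives $G=H(B|Z)-H(S_1|Y_1,Z)=H(Y_1|Z)$. The preceding proof used degradedness only to reach \eqref{eq:small}. Now we have
\begin{align*}
p(T|\bZ)\le p(\bY|J,\bZ)=\prod_{i=1}^nP_{Y_1|Z}(Y_{1,i}|Z_i).
\end{align*}
By Hoeffding's inequality given $J$, this is at most $2^{-n(G-\epsilon)}$ except with exponentially small probability. So \eqref{eq:small} holds again.
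\end{IEEEproof}

\section{Degraded ISAC Channels Under Full Secrecy}\label{sec:fs}
Let $\mathcal R_{\mathrm{Act}}$ be the region of tuples $(R,D_1,D_2)$ obtained from Definition~\ref{def:ach} with $|\mathcal M_1|=1$ and $R=R_2$. We recover \cite[Theorems~3 and~4]{WGY}.

\begin{theorem}
If the channel is physically-degraded or reversely-physically-degraded, then $\mathcal R_{\mathrm{Act}}$ is the union over $P$ of the tuples with $R\le\min\{C(P),G(P)\}$ and $D_j\ge\Delta_j(P)$ for $j=1,2$.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:pd} or~\ref{thm:rpd} with $R_1=0$. For achievability, the transmitter draws $M_1$ from its private randomness.
\end{IEEEproof}

\section{Degraded ISAC Channels That Need Larger Auxiliary Alphabets}\label{sec:card}
The last clause of \cite[Theorem~1]{WGY} limits $|\mathcal V|$ to
\begin{align*}
\min\{|\mathcal X||\mathcal A|,\;|\mathcal Y_1||\mathcal S_1|,\;|\mathcal Y_2||\mathcal S_2|\}+1.
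\end{align*}
Theorem~\ref{thm:pd} proves the first of these three bounds. The next lemma, proved in the Appendix, settles the other two. It is not used in the proofs above.

\begin{lemma}\label{lem:card}
For physically-degraded channels, the region \eqref{eq:r1}--\eqref{eq:d} has the following properties.
\begin{enumerate}
\item No bound on $|\mathcal V|$ that depends only on $|\mathcal Y_2||\mathcal S_2|$ preserves it for all channels.
\item The restriction $|\mathcal V|\le|\mathcal Y_1||\mathcal S_1|+1$ shrinks it for some channel and distortion measures.
\item The restriction $|\mathcal V|\le\min\{|\mathcal X||\mathcal A|,|\mathcal Y_1||\mathcal S_1|+3\}$ always preserves it.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{15}

\bibitem{AC}
R.~Ahlswede and N.~Cai, ``Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder,'' \emph{Electron. Notes Discrete Math.}, vol.~21, pp. 155--159, 2005.

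\bibitem{GBSY}
O.~G\"unl\"u, M.~R. Bloch, R.~F. Schaefer, and A.~Yener, ``Secure integrated sensing and communication,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~4, pp. 40--53, 2023.

\bibitem{AKWC}
M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, published online May 2022.

\bibitem{WGY}
T.~Welling, O.~G\"unl\"u, and A.~Yener, ``Transmitter actions for secure integrated sensing and communication,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024. Version with proofs: arXiv:2408.13635.

\bibitem{OSRB}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp. 6760--6786, 2014.

\bibitem{BPS}
G.~Bassi, P.~Piantanida, and S.~Shamai, ``The wiretap channel with generalized feedback: Secure communication and key generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp. 2213--2233, 2019.

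\bibitem{GB}
S.~Guo and M.~R. Bloch, ``Secure integrated sensing and communication against communication and sensing eavesdropping,'' arXiv:2601.23216, 2026.

\bibitem{SWB}
S.-J. Su, S.-Y. Wang, and M.~R. Bloch, ``A quantum-memory-free quantum secure direct communication protocol based on privacy amplification of coded sequences,'' arXiv:2601.21265, 2026.

\bibitem{TBY}
M.~Tahmasbi, M.~R. Bloch, and A.~Yener, ``Learning an adversary's actions for secret communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp. 1607--1624, 2020.

\bibitem{HM}
M.~Hayashi and R.~Matsumoto, ``Construction of wiretap codes from ordinary channel codes,'' arXiv:1001.1197, 2010.

\bibitem{TV}
H.~Tyagi and A.~Vardy, ``Universal hashing for information theoretic security,'' arXiv:1412.4958, 2014.

\bibitem{BBCM}
C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, pp. 1915--1923, 1995.

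\bibitem{Hayashi}
M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' arXiv:0904.0308, 2009.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp. 13--30, 1963.

\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:card}]
\begin{IEEEproof}
\emph{Part 1}: Let $Y_1=X\in[1:m]$, and let $A,S_1,S_2,Y_2$ be constant. Then $|\mathcal Y_2||\mathcal S_2|=1$ and $R_1=\log m$ is achievable, while \eqref{eq:r1} forces $R_1\le\log|\mathcal V|$. Hence $|\mathcal V|\ge m$ is needed.

\emph{Part 2}: Let $X,Y_1,Y_2$ be constant, $A\in[1:5]$, and $S_2=S_1\in[1:3]$, so that the restriction is $|\mathcal V|\le4$. Let the columns of
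\begin{align*}
\frac14\begin{pmatrix}3&0&1&2&0\\1&3&0&2&2\\0&1&3&0&2\end{pmatrix}
\end{align*}
be the distributions $P_{S_1|A=a}$. Take $\widehat{\mathcal S}_j=\{0,1\}$ and
\begin{align*}
&d_1(\cdot,0)=d_2(\cdot,0)=(3,3,3),\\
&d_1(\cdot,1)=(4,0,12),\qquad d_2(\cdot,1)=(12,4,0).
\end{align*}
Under the five actions, the estimate $1$ has expected distortions $(3,3,10,2,6)$ for $d_1$ and $(10,3,3,8,2)$ for $d_2$. Thus $\Delta_1(P)=3-P(4)$ and $\Delta_2(P)=3-P(5)$.

Set $D_1=D_2=3-\frac7{30}$, which forces $P(4),P(5)\ge\frac7{30}$. With $h=H_b(1/4)<1$, we obtain
\begin{align*}
I(A;S_1)&=H(S_1)-h-(1-h)\big(P(4)+P(5)\big)\\
&\le\log3-h-\tfrac7{15}(1-h)\triangleq R^*.
\end{align*}
Equality holds exactly when $S_1$ is uniform and $P(4)=P(5)=\frac7{30}$. The first three columns are linearly independent, so the only such distribution is $P=(6,2,8,7,7)/30$.

The tuple $(R^*,0,D_1,D_2)$ therefore lies in the region. Any $P_{VA}$ that yields it has this marginal and satisfies $I(V;S_1)=I(A;S_1)$, that is, $I(A;S_1|V)=0$. Since the five columns are distinct, $V$ must then determine $A$. All five actions have positive probability, so $|\mathcal V|\ge5$.

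\emph{Part 3}: Given $P$, consider the input distributions with the same values of $P_B$, $H(S_1|Y_1,Z,U)$, $\Delta_1$, and $\Delta_2$. They form a nonempty polytope defined by nonnegativity and $|\mathcal Y_1||\mathcal S_1|+3$ linear equations, since fixing $P_B$ also fixes the total mass. By degradedness, $H(B)$ and $G$ are constant on this polytope. The linear function $H(B|U)$ is minimized at a vertex, and a vertex has at most $|\mathcal Y_1||\mathcal S_1|+3$ nonzero entries. Replacing $P$ by that vertex does not decrease $C$ and preserves $G$, $\Delta_1$, and $\Delta_2$. Now take $V=U$, with $\mathcal V$ the support of the vertex.
\end{IEEEproof}

\end{document}
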